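# Small Coverings of Lorenz-Optimal Policies with Many Objectives: Sharp Tolerance Thresholds at Two and Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We study small ε-coverings of the Lorenz set, and of the Pareto set, of a discounted Multiobjective Markov Decision Process (MOMDP) with nonnegative rewards and randomized policies. The number $n$ of objectives is part of the input. If $N$ policies suffice for a tolerance δ, we ask how much the tolerance must be relaxed before a covering of comparable size can be computed. For small δ we find two sharp thresholds.

When $N$ is bounded, $N$ policies with tolerance slightly above $2\delta$ can be found in polynomial time. For any $C<2$, reaching tolerance $C\delta$ with any constant number of policies is NP-hard.

When $N$ is arbitrary and δ is fixed, $O(N\log(2N)\log n)$ policies with tolerance slightly above $3\delta$ can be found in time quasi-polynomial in $N$ and the input size. For any $C<3$, any $b$, and δ small enough in terms of $C$ and $b$, reaching tolerance $C\delta$ with $N^b$ policies is NP-hard under Turing reductions.

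## 1 INTRODUCTION

A policy that serves several agents rarely satisfies all of them equally, and the appropriate compromise is often unknown when planning takes place. A planner can then offer a short list of policies such that every feasible tradeoff is matched, within a factor $1+\varepsilon$, by a member of the list. Such a list is called an ε-covering. When fairness matters, tradeoffs are compared through their Lorenz vectors. A covering then contains a near-optimal policy for every positively homogeneous welfare function that respects Lorenz dominance.

Perny, Weng, Goldsmith and Hanna [15] introduced Lorenz coverings for MOMDPs. They gave an approximation scheme for any fixed number of objectives, and a greedy construction of minimum cardinality for two objectives. They asked how to construct minimal coverings with more objectives. We consider this question when the number $n$ of objectives is unrestricted, as is natural when each objective is the utility of one agent.

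Earlier work mainly concerns fixed $n$. The grid method of Papadimitriou and Yannakakis [14], applied to MOMDPs in [1], takes time exponential in $n$. The recent size bounds for convex feasible sets are also exponential in $n$ [2]. The closest results to ours are those of Vassilvitskii and Yannakakis [18] and Diakonikolas and Yannakakis [3]. Write $N_\delta$ for the size of a smallest δ-covering. For fixed $n$ and any $\varepsilon>\delta$, one can compute an ε-covering whose size exceeds $N_\delta$ by a factor $O(n\log N_\delta)$ [3]. For unrestricted $n$ and an explicit list of feasible vectors, the problem is Set Cover [18]: a logarithmic factor in size is necessary and sufficient, with no relaxation of the tolerance. Work on portfolios [8, 9, 10] bounds the number of solutions needed for particular families of scalarizing functions.

In all these comparisons with $N_\delta$, an arbitrarily small relaxation of the tolerance suffices for a nearly minimal covering. We show that this fails for MOMDPs with many objectives, and we determine the relaxation that is needed. The table gives the critical value of $\varepsilon/\delta$ for small δ.

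| Setting | Critical ratio | Above it | Below it |
|---|---|---|---|
| $N_\delta$ bounded | **2** | $N_\delta$ policies, in polynomial time (Theorem 1) | any constant size is NP-hard, already for $N_\delta\le3$ (Theorem 3) |
| $N_\delta$ arbitrary | **3** | $O(N_\delta\log(2N_\delta)\log n)$ policies, in quasi-polynomial time for fixed δ (Theorem 2) | size $N_\delta^{\,b}$ is NP-hard under Turing reductions, for δ small in terms of $b$ (Theorem 4) |

The results hold for both Lorenz and Pareto coverings. The hard instances for Lorenz dominance use rewards with $O(n)$ bits.

The main result is the lower bound at 3. The algorithm loses the tolerance three times. One loss is the benchmark δ itself. Another arises because the policies of an optimal covering are hard to find. The third arises because the tradeoffs that a candidate list fails to cover are also hard to find. To show that these losses add up, we place two NP-complete instances in a single MOMDP. One controls the existence of good covering policies, and the other controls the existence of demanding tradeoffs.

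Section 2 fixes the notation. Section 3 gives the algorithms and Section 4 the matching lower bounds. Section 5 combines them into a classification.

## 2 BACKGROUND

### 2.1 MULTIOBJECTIVE MDPS AND LORENZ DOMINANCE

A MOMDP $\mathcal M$ consists of finite sets $S$ and $A$ of states and actions, transition probabilities $p$, rewards $r:S\times A\to\mathbb Q_+^n$ with $n\ge2$, a discount factor $\gamma\in(0,1)$, and an initial distribution μ. All data are rational, and $|\mathcal M|$ is their encoding length. Policies may be randomized. Their expected discounted reward vectors form the polytope $X$ of vectors $z=\sum_{s,a}r(s,a)x_{sa}$, where

$$x\ge 0,\qquad \sum_a x_{sa}-\gamma\sum_{s',a}p(s',a,s)\,x_{s'a}=\mu_s\quad(s\in S).$$

A policy is recovered from $x$ by normalization [16].

The Lorenz vector $L(z)$ has as its $k$th component the sum of the $k$ smallest components of $z$. The map $L$ is monotone, concave and positively homogeneous. By [13], $L_k(z)\ge u_k$ holds if and only if there are $t_k$ and $b_{ik}\ge0$ with

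$$kt_k-\sum_i b_{ik}\ge u_k,\qquad t_k-b_{ik}\le z_i\quad(i=1,\dots,n).$$

Inequalities between vectors are componentwise.

### 2.2 COVERINGS

Let $F=L$ in the Lorenz case, and let $F$ be the identity in the Pareto case. Put

$$P=\{u\in\mathbb R_+^n:\ u\le F(z)\text{ for some }z\in X\}.$$

This set is compact, convex and downward closed in $\mathbb R^n_+$. We can test membership in $P$ and optimize over $P$ by linear programming. A successful membership test also yields a policy with $F(z)\ge u$.

**Definition 1** *A vector $y$ covers $x$ with factor ρ if $x\le\rho y$. A set $Y\subseteq P$ is a covering with factor ρ if every $x\in P$ is covered with factor ρ by some $y\in Y$. An ε-covering is a covering with factor $1+\varepsilon$, and $N_\varepsilon$ is the minimum size of an ε-covering.*

Every point of $P$ lies below the image of an $F$-optimal value vector. Hence this agrees with the notion in [15], once each $y$ is replaced by a policy attaining it. Since $L$ is monotone and homogeneous, a set of policies that is an ε-covering in the Pareto sense is also one in the Lorenz sense.

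**Example 1** *Suppose two deterministic policies have values $(1,0)$ and $(0,1)$. Their mixture $(\frac12,\frac12)$ is covered by neither of them, with any factor and in either sense.*

Thus hardness results for explicit lists do not transfer directly. Each policy added by a reduction creates mixtures. These must be covered, and they may also be used to cover other points.

## 3 CONSTRUCTION OF SMALL COVERINGS

### 3.1 GENERAL PROCEDURE

Fix rationals $\delta>0$ and $\beta\in(0,1]$. Put

$$\lambda=1+\delta,\qquad \Lambda=\lambda(1+\beta),\qquad \Lambda'=\lambda(1+\beta)^3 .$$

We first build a covering with factor $\Lambda'$ that may be far from minimal.

Let $u_i^*=\max_{x\in P}x_i$. Let $\Gamma_i$ consist of $0$ and the numbers $u_i^*(1+\beta)^{-t}$, for $t$ from $0$ to the first integer with $(1+\beta)^{-t}\le\beta/(2n)$. Thus $|\Gamma_i|=O(\beta^{-1}\log(2n/\beta))$. Let $\Gamma=\prod_i\Gamma_i$.

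**Proposition 1** *The set $P\cap\Gamma$ is a covering with factor $(1+\beta)^2$.*

*Proof:* Each $u_i^*e_i$ lies in $P$, so $u^*/n\in P$. For $x\in P$, the point $x'=(x+\beta u^*/n)/(1+\beta)$ lies in $P$. It satisfies $\beta u^*/(2n)\le x'\le u^*$. Rounding $x'$ down to Γ therefore loses at most a further factor $1+\beta$. □

We avoid enumerating Γ by a recursion on lower bounds. For $a\in\Gamma$, let $a[i,t]$ be $a$ with $a_i$ replaced by $\max(a_i,t)$. Let $t^+$ denote the successor of $t$ in $\Gamma_i$.

**Cover$(a,h)$.**

1. If $a\notin P$, return $\emptyset$.
2. If $h=0$, fail.
3. For each $i$, scan $\Gamma_i$ upwards. Stop at the first value $u_i$ such that either $u_i=u_i^*$, or Cover$(a[i,u_i^+],h-1)$ does not fail. Let $Z_i$ be empty in the first case, and the returned set in the second.
4. If $u/\Lambda\notin P$, fail. Otherwise return $\{u/\Lambda\}\cup Z_1\cup\dots\cup Z_n$.

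The recursion resembles the decision tree search of Ehrenfeucht and Haussler [5]. Its analysis adapts the halving argument of online learning [11]. Define

$$h(K)=\min\{K,\ \lceil 2(1+\ln K)/\beta\rceil\}.$$

**Proposition 2** *Cover$(0,h)$ solves $(n/\beta)^{O(h)}$ linear programs. If it does not fail, it returns a covering with factor $\Lambda'$ and at most $n^h$ elements. It does not fail if $h\ge h(N_\delta)$.*

*Proof:* A call makes at most $\sum_i|\Gamma_i|$ recursive calls and keeps the output of at most $n$ of them. This gives the bounds on the number of programs and on the size.

We claim that a successful call covers, with factor Λ, every $x\in P\cap\Gamma$ with $x\ge a$. If $x\le u$, then $u/\Lambda$ covers $x$. Otherwise $x\ge a[i,u_i^+]$ for some $i$, and $Z_i$ covers $x$ by induction. Proposition 1 then gives the factor $\Lambda'$.

For the last assertion, fix a minimum δ-covering $Y^*$. Put $U(a)=\{y\in Y^*:\lambda y\ge a\}$ and $\theta=\beta/2$. We show by induction on $h$ that Cover$(a,h)$ succeeds whenever

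$$|U(a)|\le h\quad\text{or}\quad |U(a)|<(1-\theta)^{-h}.$$

If $U(a)$ is empty, then $a\notin P$ and the call succeeds. This includes the case $h=0$.

Otherwise write $U=U(a)$. Let $\tau_i$ be the $\lceil\theta|U|\rceil$th smallest value of $y_i$ over $y\in U$. If $t>\lambda\tau_i$, every member of $U(a[i,t])$ has $y_i>\tau_i$. Hence $|U(a[i,t])|\le(1-\theta)|U|<|U|$, and the recursive call succeeds by induction. The scan in Step 3 therefore stops at a value $u_i\le\lambda\tau_i$.

More than a fraction $1-\theta$ of $U$ has $y_i\ge\tau_i$. So the average of $U$, which lies in $P$, is at least $(1-\theta)\tau\ge\tau/(1+\beta)\ge u/\Lambda$. Thus Step 4 succeeds.

Finally, $U(0)=Y^*$, and $h\ge h(N_\delta)$ implies one of the two displayed conditions. □

### 3.2 A BOUNDED NUMBER OF POLICIES

We now prune the returned set $Z$, following the two-phase scheme of [18, 3]. Each member of $Y^*$ is covered by a member of $Z$ with factor $\Lambda'$. Consequently:

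$$\text{some subset of }Z\text{ with at most }N_\delta\text{ elements is a covering with factor }\lambda\Lambda'.\tag{1}$$

For small $N_\delta$, this subset can be found by enumeration. Let $\rho_K$ be the infimum of the factors $\rho\ge1$ achievable with $K$ policies.

**Theorem 1** *Given $\mathcal M$, $K$, δ and β, one can either find a covering with at most $K$ policies and factor $(1+\delta)^2(1+\beta)^3$, or correctly report that $N_\delta>K$. The time is $(n/\beta)^{O(Kh(K))}$ times a polynomial in the input length.*

*In particular, for every fixed $K$, a covering with at most $K$ policies and factor $(1+\beta)^5\rho_K^2$ can be found in time polynomial in the input length and $1/\beta$.*

*Proof:* Run Cover$(0,h(K))$. If it fails, then $N_\delta>K$. Otherwise, test every nonempty $Y\subseteq Z$ of size at most $K$.

The set $Y$ fails to be a covering with factor $\lambda\Lambda'$ exactly when there are a map $\iota:Y\to\{1,\dots,n\}$ and a point $x\in P$ with

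$$x_{\iota(y)}>\lambda\Lambda' y_{\iota(y)}\quad\text{for all }y\in Y.$$

For each of the at most $n^K$ maps, one linear program decides this. By (1), some subset passes the test if $N_\delta\le K$.

For the second statement, try $\lambda=(1+\beta)^j$ for $j=1,2,\dots$. The procedure succeeds at the latest when λ first exceeds $\rho_K$, and then $\lambda\le(1+\beta)\rho_K$. The point $u^*/n$ shows that $\rho_K\le n$, so only polynomially many values are tried. □

### 3.3 AN ARBITRARY NUMBER OF POLICIES

For large $N_\delta$, the preceding test is too expensive. We then require only that the subset cover $Z$, which costs one more factor $\Lambda'$.

**Theorem 2** *Given $\mathcal M$, δ and β, one can find a covering with factor $(1+\delta)^3(1+\beta)^6$ and at most $N_\delta\,(1+h(N_\delta)\ln n)$ policies. The time is $(n/\beta)^{O(h(N_\delta))}$ times a polynomial in the input length. The algorithm does not need to know $N_\delta$.*

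*Proof:* Run Cover$(0,h)$ for $h=1,2,\dots$ until it returns a set $Z$. Then $|Z|\le n^{h(N_\delta)}$. By (1), at most $N_\delta$ members of $Z$ cover $Z$ with factor $\lambda\Lambda'$. The greedy algorithm for Set Cover finds at most $N_\delta(1+\ln|Z|)$ members that do so. These cover $P$ with factor $\lambda\Lambda'^2$. □

For fixed β, the running time is quasi-polynomial in $|\mathcal M|$ and $N_\delta$.

## 4 OPTIMALITY OF THE TOLERANCES

### 4.1 FROM HEIGHTS TO MOMDPS

We describe the hard instances on an additive scale. The coordinates on this scale are called *heights*. A *component* is a set of height vectors of the form

$$\Big\{\,w_0+\sum_s\sum_a p_{s,a}w_{s,a}\ :\ \text{each }p_s\text{ is a probability distribution}\Big\},$$

where $w_{s,a}\ge0$. Thus a component consists of a base vector $w_0$ and independent local choices. A single point is a component with no choices.

**Proposition 3** *Let $\eta\in(0,\frac12]$, $D\ge1$, $t\in\{2,3\}$, $0<\delta\le\eta/D$ and $0\le\varepsilon<t\delta/(1+2\eta)$ be fixed rationals. Let Ω be the convex hull of given rational components whose points and base vectors have all heights in $[-D,t]$. One can construct in polynomial time a MOMDP whose value vectors correspond to the points of Ω. In both the Lorenz and the Pareto sense:*

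*(i) if $x\le y+(1+\eta)\mathbf 1$, then $y$ covers $x$ with factor $1+\delta$;*

*(ii) if $y$ covers $x$ with factor $1+\varepsilon$, then $y_i>0$ whenever $x_i=t$.*

*Proof:* Put $\Delta=\delta/(1+2\eta)$ and $\gamma=\frac12$. The initial state has one action per component, with reward $\mathbf 1+\Delta w_0$. If the component has $k\ge1$ local choices, this action leads uniformly to one of $k$ states of its own. In such a state $s$, action $a$ yields reward $2k\Delta w_{s,a}$. All remaining transitions lead to an absorbing state with zero reward.

The value vectors are exactly $\mathbf 1+\Delta x$ for $x\in\Omega$. Since $\Delta D\le\eta/(1+2\eta)\le\frac14$, their entries lie in $[\frac12,2]$.

Choose an integer $W\ge4$ with

$$(1+\varepsilon)\Big(1+\frac2{W-1}\Big)<1+t\Delta,\tag{2}$$

which is possible because $\varepsilon<t\Delta$. Multiply all rewards of objective $i$ by $W^i$. This does not affect Pareto covering.

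For (i), we have $\delta(1+\Delta y_i)\ge(1+2\eta)\Delta(1-\Delta D)\ge(1+\eta)\Delta$. Hence $(1+\delta)(1+\Delta y_i)\ge1+\Delta x_i$. This gives Pareto covering, and thus Lorenz covering.

For (ii), it suffices to treat Lorenz covering. After scaling, every value vector is sorted in nondecreasing order. The $i$th Lorenz component for the height vector $y$ therefore lies between $W^i(1+\Delta y_i)$ and $W^i(1+\Delta y_i+\frac{2}{W-1})$. If $x_i=t$ and $y_i\le0$, covering would contradict (2). □

Both reductions use the following *coloring component* $\mathcal C$. Let $(V,E)$ be a hypergraph whose edges all have size $\kappa\in\{2,3\}$. Suppose that each objective is attached to a pair $(v,e)$ with $v\in e\in E$. Each edge $e$ chooses a distribution $p_e$ on its vertices. The objectives attached to $(v,e)$ then have height

$$1-\kappa\,p_{e,v}.$$

This is a component with base height $1-\kappa$. It has three properties.

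- Its heights lie in $[1-\kappa,1]$, and it contains the zero vector.
- For each edge $e$, the heights attached to the κ pairs $(v,e)$ sum to zero.
- If $I\subseteq V$ contains no edge, some point $c^I\in\mathcal C$ has height 1 on all objectives of the vertices of $I$. To obtain it, let each edge choose a vertex outside $I$.

### 4.2 THE THRESHOLD TWO

Dinur, Regev and Smyth [4] proved that, for every constant $T\ge2$, it is NP-hard to distinguish 2-colorable 3-uniform hypergraphs from those that are not $T$-colorable.

**Theorem 3** *For every rational $C\in[1,2)$ there is $\delta_0>0$ with the following property. For every rational $\delta\in(0,\delta_0]$ and every integer $T\ge3$, it is NP-hard to distinguish MOMDPs with $N_\delta\le3$ from MOMDPs with $N_{C\delta}>T$. This holds for Lorenz and for Pareto coverings.*

*Proof:* Choose a rational $\eta\in(0,\frac12]$ with $C(1+2\eta)<2$. Put $D=6/\eta$ and $\delta_0=\eta/D$.

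Given a 3-uniform hypergraph, take one objective for each pair $(v,e)$ with $v\in e$. The components are $\mathcal C$ and one point $x^v$ for each vertex $v$. The point $x^v$ has height 2 on the objectives of $v$ and height $2-D$ elsewhere. Apply Proposition 3 with $t=2$ and $\varepsilon=C\delta$.

Suppose the hypergraph has color classes $I_1$ and $I_2$. We show that $\{0,c^{I_1},c^{I_2}\}$ is a δ-covering. Let $x\in\Omega$ put weight $\alpha_v$ on $x^v$, and let $\alpha=\sum_v\alpha_v$.

If $\alpha\le\eta$, all heights of $x$ are at most $1+\eta$, so $0$ covers $x$. Otherwise, let $v^*$ maximize $\alpha_v$. Every other vertex $v$ has $\alpha-\alpha_v\ge\alpha/2$, so its objectives have height at most $2-D\eta/2=-1$. The objectives of $v^*$ have height at most 2. Hence $c^I$ covers $x$, where $I$ is the class of $v^*$.

Conversely, the three heights of any edge have nonpositive sum in every component, and thus throughout Ω. By Proposition 3(ii), no point covers all three of the points $x^v$, $v\in e$, with factor $1+C\delta$. Color each vertex $v$ by a member of a $C\delta$-covering that covers $x^v$. This is a proper coloring, so $N_{C\delta}$ is at least the chromatic number. □

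Hence, unless P = NP, the exponent 2 in Theorem 1 cannot be lowered for any fixed $K\ge3$. Indeed, for $c<C<2$ and small δ and β, we have $(1+\beta)^5(1+\delta)^c\le1+C\delta$. Whether $K$ given policies form a $C\delta$-covering can be checked as in Theorem 1.

### 4.3 THE THRESHOLD THREE

**Theorem 4** *For every rational $C\in[1,3)$ and every integer $b\ge1$ there is $\delta_0>0$ with the following property. For every rational $\delta\in(0,\delta_0]$, it is NP-hard under polynomial-time Turing reductions to distinguish pairs $(\mathcal M,K)$ with $N_\delta\le K$ from pairs with $N_{C\delta}>K^b$. This holds for Lorenz and for Pareto coverings, and for instances with $\ln n\le K=O(|\mathcal M|)$.*

The construction takes two inputs, a graph $G$ and a formula ψ. Each vertex has a family of tradeoffs that reach height 3.

If ψ is unsatisfiable, each of these tradeoffs has a deep defect at some clause. A few policies of height 2, with defects in the right places, then cover them. Mixing these policies can remove their defects, and so creates many new tradeoffs of height 2. We arrange that each such mixture is useful to only one vertex. A coloring of $G$ then covers all of them from height 1.

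If ψ is satisfiable, some tradeoffs have no defect. Without a good coloring, no small set of policies serves all of them at positive height. The gap between the heights 3 and 0 gives the threshold.

**Construction.** Fix an integer $d\ge2$ and a rational $\eta\in(0,\frac12]$. Put

$$D_2=8d,\qquad D_1=\frac{4dD_2}{\eta},\qquad D_0=\frac{4D_1}{\eta}.$$

Let $q\ge d$ be a prime, and let $G=(V,E)$ be a graph with $|V|\le q^d$. Let ψ be a CNF formula whose clauses $\psi_g$ are indexed by $g\in\mathbb F_q$. Each clause has one to three literals, and clauses may be repeated.

As in the designs of Nisan and Wigderson [12], give the vertices distinct polynomials $f_v$ over $\mathbb F_q$ of degree less than $d$. Put

$$J_v=\{(g,f_v(g)):g\in\mathbb F_q\}\subseteq\mathbb F_q^2 .$$

Then $|J_u\cap J_v|<d$ for $u\ne v$.

The objectives are the tuples $(v,e,g,\ell)$, where $v\in e\in E$, $g\in\mathbb F_q$, and $\ell$ is a literal of $\psi_g$. An index $j=(g_0,a)\in\mathbb F_q^2$ *favors* this objective if $j\in J_v$ and $g\ne g_0$. The components are as follows.

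- For each vertex $v$, the component $\mathcal A_v$ makes a randomized choice of value for each variable of ψ. Let $p_\ell$ be the probability that $\ell$ is true. The height at $(v,e,g,\ell)$ is $3-2D_0(1-p_\ell)$. The height at every objective of another vertex is $3-2D_0$.
- For each $j\in\mathbb F_q^2$, the point $B_j$ has height 2 on the objectives favored by $j$, and $2-D_1$ elsewhere.
- For each $j\in\mathbb F_q^2$, the point $B'_j$ has height 1 on the objectives favored by $j$, and $1-D_2$ elsewhere.
- The last component is $\mathcal C$, with $\kappa=2$.

All heights and base heights lie in $[-2D_0,3]$. Let Ω be the convex hull of these components.

**Proposition 4** *Suppose that ψ is unsatisfiable and that $G$ is $q$-colorable. Then there is a set $Y\subseteq\Omega$ with $|Y|\le3q^2$ such that every $x\in\Omega$ satisfies $x\le y+(1+\eta)\mathbf 1$ for some $y\in Y$.*

*Proof:* Let $Y$ consist of $0$, the points $B_j$ and $B'_j$, and the points $c^I$ for the color classes $I$. Then $|Y|\le2q^2+q+1\le3q^2$.

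Write $x$ as a convex combination of one point from each component. Let $\alpha_v$ be the weight of $\mathcal A_v$ and $\omega_j$ the weight of $B_j$. Let α and ω be their respective sums. All other components have heights at most 1, so every height of $x$ is at most $1+2\alpha+\omega$.

*Case 1: $2\alpha+\omega\le\eta$.* Take $y=0$.

*Case 2: $\alpha\ge\eta/4$.* Let $v^*$ maximize $\alpha_v$. At an objective of a vertex $v\ne v^*$, the height of $x$ is at most

$$3-2D_0(\alpha-\alpha_v)\le3-D_0\alpha .$$

Round the randomized assignment used in $\mathcal A_{v^*}$ to a most likely value of each variable. The result violates some clause $\psi_g$, so every literal of this clause has $p_\ell\le\frac12$. At the objectives $(v^*,e,g,\ell)$, the height of $x$ is therefore at most

$$3-D_0\alpha_{v^*}-2D_0(\alpha-\alpha_{v^*})\le3-D_0\alpha .$$

Take $y=B_j$ with $j=(g,f_{v^*}(g))$. On the objectives just considered, $x$ is at most $3-D_0\alpha\le3-D_1$ and $y$ is at least $2-D_1$. Every other objective is favored by $j$. There $x$ is at most 3 and $y$ equals 2.

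In the remaining cases, $\alpha<\eta/4$ and $\omega>\eta/2$. Since $\alpha+\omega\le1$, every objective $i$ satisfies

$$x_i\le2+\eta-D_1\sum_{j\text{ not favoring }i}\omega_j.\tag{3}$$

*Case 3: some $\omega_j\ge\omega/(2d)$.* Take $y=B_j'$. If $j$ favors $i$, then $x_i\le2+\eta=y_i+1+\eta$. Otherwise (3) gives

$$x_i\le2+\eta-\frac{D_1\eta}{4d}=2+\eta-D_2=y_i+1+\eta .$$

*Case 4: every $\omega_j<\omega/(2d)$.* For $u\neq v$, the indices in $J_u\cap J_v$ have total weight less than $\omega/2$. Hence at most one vertex $v^*$ has $\sum_{j\in J_{v^*}}\omega_j\ge3\omega/4$.

Take $y=c^I$, where $I$ is the color class of $v^*$, or any class if there is no such vertex. At the objectives of $v^*$, we have $y_i=1$ and $x_i\le2+\eta$. At the objectives of any other vertex $v$, the indices outside $J_v$ have weight more than $\omega/4>\eta/8$. By (3),

$$x_i\le2+\eta-\frac{D_1\eta}{8}=2+\eta-4d^2\le\eta .$$

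Since $y_i\ge-1$, the required inequality follows. □

The next statement shows that mixing does not allow a policy to serve two adjacent vertices.

**Proposition 5** *For every $y\in\Omega$ and every edge $e=\{u,v\}$, there is $g\in\mathbb F_q$ such that, for every literal $\ell$ of $\psi_g$,*

$$y_{(u,e,g,\ell)}+y_{(v,e,g,\ell)}\le0 .$$

*Proof:* Whatever $g$ and $\ell$ are, this sum is zero on $\mathcal C$. On each component $\mathcal A_w$ it is at most $6-2D_0<0$. It remains to bound the contribution of the points $B_j$ and $B'_j$. Let $\omega_j$ now be the combined weight of these two points in $y$, and let $\omega=\sum_j\omega_j$. We may assume $\omega>0$.

Suppose first that $J_u\cap J_v$ has weight at least $\omega/2$. Then some index $j=(g,a)$ in this intersection has weight at least $\omega/(2d)$. We choose this $g$, so that $j$ favors neither of the two objectives.

Otherwise, choose any $g$. The indices outside $J_u\cap J_v$ have weight more than $\omega/2$, and each of them fails to favor at least one of the two objectives.

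In both cases, indices of total weight at least $\omega/(2d)$ fail to favor at least one objective. Their points have height sum at most $4-D_2$. All other points $B_j$ and $B_j'$ have height sum at most 4. The contribution is thus at most $4\omega-D_2\omega/(2d)=0$. □

We use the hardness of graph coloring proved by Feige and Kilian [7] and derandomized by Zuckerman [19]. For each $\sigma>0$, there is a polynomial-time map from formulas φ to graphs on $m\ge2$ vertices with two properties:

- if φ is satisfiable, the chromatic number is at most $m^\sigma$;
- if φ is unsatisfiable, every independent set has size at most $m^\sigma$.

Both properties are preserved by lexicographic powers of the graph.

*Proof of Theorem 4:* Put $d=2b+2$. Choose a rational $\eta\in(0,\frac12]$ with $C(1+2\eta)<3$, and put $\delta_0=\eta/(2D_0)$.

Let φ and ψ be two CNF formulas with one to three literals per clause. Let $k$ be the larger of $48^b+1$ and the number of clauses of ψ. Apply the coloring reduction to φ with $\sigma=1/d$. Take the smallest lexicographic power $G$ of the resulting graph that has $m\ge k^d$ vertices. Its size is polynomial. We may assume that $G$ has an edge, since otherwise φ is known to be satisfiable.

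Let $q$ be the smallest prime with $q\ge m^{1/d}$. Then $d\le k\le q\le4m^{1/d}$. Repeat clauses of ψ until there are $q$ of them. Build Ω as above, and apply Proposition 3 with $D=2D_0$, $t=3$ and $\varepsilon=C\delta$.

Put $K=3q^2$. Since $m^{1/d}>48^b$,

$$K^b\le48^b\,m^{1-2/d}<m^{1-1/d}.\tag{4}$$

Also $n\le3m^2q\le q^{2d+2}$, so $\ln n\le K$. The MOMDP has at least $2q^2$ actions, so $K=O(|\mathcal M|)$.

*Suppose φ is satisfiable and ψ is not.* Then $G$ is $q$-colorable. Propositions 4 and 3(i) give $N_\delta\le K$.

*Suppose ψ is satisfiable and φ is not.* Fix a satisfying assignment of ψ, and a true literal $\ell_g$ in each clause. Let $x^v\in\mathcal A_v$ use this assignment. It has height 3 at every objective $(v,e,g,\ell_g)$.

By Proposition 3(ii), a point that covers $x^v$ with factor $1+C\delta$ has positive height at all these objectives. By Proposition 5, no point can do so for both ends of an edge. The vertices served by one point therefore form an independent set, which has size at most $m^{1/d}$. By (4), $N_{C\delta}\ge m^{1-1/d}>K^b$.

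Thus, given two formulas of which exactly one is satisfiable, an oracle for the gap problem identifies that one. We conclude with the self-reduction argument of Selman [17]; see also [6].

Given a 3-CNF formula χ and a variable ξ not yet treated, apply the construction to $\varphi=\chi\wedge\xi$ and $\psi=\chi\wedge\neg\xi$. Continue with φ if the oracle answers $N_\delta\le K$, and with ψ otherwise. If χ is satisfiable, the retained formula is satisfiable. This is also true when both formulas are satisfiable and the oracle's answer is arbitrary.

After all variables have been treated, the added unit clauses specify an assignment. The original formula is satisfiable if and only if this assignment satisfies it. □

## 5 THE RESULTING CLASSIFICATION

For fixed rationals $C\ge1$ and $\delta>0$, call an algorithm *admissible* if it always returns a $C\delta$-covering and runs in time quasi-polynomial in $|\mathcal M|$ and $N=N_\delta$.

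**Corollary 1** *Assume that NP is not contained in deterministic quasi-polynomial time. The following hold for Lorenz and for Pareto coverings, for all δ small enough in terms of $C$ (and of $b$ in item 3).*

1. *If $C<2$, no admissible algorithm has output size bounded by a function of $N$ alone.*
2. *If $C>2$, some admissible algorithm returns at most $e^{N^2}$ policies.*
3. *If $C<3$ and $b\ge1$ is an integer, no admissible algorithm always returns at most $(N\ln(en))^b$ policies.*
4. *If $C>3$, some admissible algorithm returns $O(N\log(2N)\log n)$ policies. The constant depends on $C$ and δ.*

*Items 2 and 4 do not need the complexity assumption.*

*Proof:* For item 1, run the algorithm on the instances of Theorem 3, for the time it is allowed when $N\le3$. Take $T\ge3$ to be at least its size bound for these values of $N$. It returns at most $T$ policies if $N\le3$, and it cannot do so if $N_{C\delta}>T$.

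For item 3, argue in the same way with Theorem 4, using the exponent $3b$ and the time allowed when $N\le K$. In that case $(N\ln(en))^b\le(K(K+1))^b\le K^{3b}$.

For items 2 and 4, choose β to be a small enough constant multiple of δ. Item 4 is then Theorem 2. For item 2, apply Theorem 1 successively with $K=1,\dots,\lceil\ln n\rceil$, which takes quasi-polynomial time. A first success gives at most $N$ policies. If there is no success, then $N>\ln n$. In that case, run Cover$(0,h)$ for increasing $h$. By Proposition 2, this gives a covering of size at most $n^{h(N)}\le e^{N^2}$. □

## 6 CONCLUSION

For randomized policies and an unrestricted number of objectives, we have determined the loss in tolerance needed to construct nearly minimal coverings at small tolerances. The tolerance must be doubled when the number of policies is bounded, and tripled in general. Both statements hold up to arbitrarily small changes in these constants, under the stated complexity assumptions. This contrasts with a fixed number of objectives and with explicit lists of solutions, where any relaxation suffices.

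The algorithms use only the convexity and downward closure of $P$, and linear optimization over it. They therefore also apply to multiobjective linear programs with bounded, nonnegative objectives to be maximized.

Several cases are not settled here. Our lower bounds do not cover a budget of two policies, the exact ratios 2 and 3, or large tolerances. In Theorem 4, δ decreases as $b$ grows. For a single fixed δ and a ratio between 2 and 3, we do not know whether a covering of size polynomial in $N_\delta$ can be found in quasi-polynomial time.
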